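# The Price of Shared Mistakes in Relaxed Marginal-Nonuniform Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In relaxed agnostic learning, the learner competes with $(1+\lambda)$ times the error of the best concept. Devale, Hanneke and Shaeiri recently showed that the optimal marginal-nonuniform fine-grained rate for this criterion is $\mathrm{uVCE}(\mathcal H)/(\lambda n)$. The criterion grants slack on every mistake of the comparator, including those that the learner also makes. We determine how far this part of the slack can be cut. We keep the factor $1+\lambda$ on mistakes the learner avoids, and allow only $1+\nu$ on shared mistakes.

There are two regimes. (1) For $\nu>0$, every infinite VC class still has a linear rate. As $\nu\to0$, the optimal coefficient of $1/n$, divided by $\log(1/\nu)$, has upper limit exactly $\mathrm{ued}(\mathcal H)/\eta_\lambda$. Here $\eta_\lambda$ is an explicit constant and $\mathrm{ued}$ is a new real-valued parameter, the *uncentered eluder density*. It can be smaller by an arbitrary factor than both $\mathrm{uVCE}(\mathcal H)$ and the parameter that governs uniform learning. (2) For $\nu=0$, the trichotomy of rates fails. A fourth rate, $(\log n)/n$, occurs precisely for VC classes of infinite star number. We find its exact coefficient for every class, and show that dependence on the marginal no longer improves it.

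## 1 Introduction

Label noise slows the learning of a VC class from $1/n$ to $1/\sqrt n$, and a multiplicative slack in front of the best error undoes the slowdown. Devale, Hanneke and Shaeiri (2026), henceforth DHS, studied this effect in the *marginal-nonuniform* model (Ben-David et al., 1995; Hanneke et al., 2025). In this model the constants may depend on the distribution of the instances, but not on how the instances are labeled. DHS proved that with slack $\lambda>0$ the optimal rate is exponential, linear or arbitrarily slow. In the linear case, the coefficient of $1/n$ is of order $\mathrm{uVCE}(\mathcal H)/\lambda$, where $\mathrm{uVCE}$ is the uncentered VC-eluder dimension.

Their upper and lower bounds match up to a universal constant. We ask whether the same rates can be obtained with a stronger guarantee.

**Shared mistakes.** Suppose a library trains a rule to sort its catalog, and $10\%$ of the labels are clerical errors that no reasonable rule reproduces. With $\lambda=0.1$, the relaxed guarantee allows the learner to err on all these records. It may also misfile a further $1\%$ that the best rule handles correctly, however large the sample is. This allowance comes entirely from records on which the two rules behave identically.

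It is not clear why such an allowance should be needed, since comparing two classifiers involves only the points where they disagree. Indeed, the proof in DHS for finite classes uses only those points. Their learner for infinite classes, however, pays through its prior for every mistake of the comparator.

**Cutting the slack.** We show that some slack on shared mistakes is necessary for a linear rate, unless the star number is finite. This holds even for improper learners that know the marginal. On the other hand, reducing this slack to $\nu$ costs only a factor logarithmic in $1/\nu$. We determine the leading constant of this cost for every class.

### 1.1 Main results

Inside probabilities we abbreviate $g(X)$ by $g$. All logarithms are natural.

**Definition 1.1.** Let $0<\lambda\le1$ and $0\le\nu\le\lambda$. For classifiers $g,h$ and $(X,Y)\sim\mathcal D$, put
$$\Delta_{\lambda,\nu}(g,h)=\mathrm{er}(g)-(1+\lambda)\,\mathbb P[h\ne Y,\ g=Y]-(1+\nu)\,\mathbb P[h\ne Y,\ g\ne Y],$$
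where $\mathrm{er}(g)=\mathbb P[g\neq Y]$. The excess error of a learner $\mathcal A$ is
$$\mathcal E_{\lambda,\nu}(\mathcal A,\mathcal D,n)=\sup_{h\in\mathcal H}\ \mathbb E_{S\sim\mathcal D^n}\,\Delta_{\lambda,\nu}(\mathcal A_S,h).$$

The criterion of DHS is the case $\nu=\lambda$, and
$$\mathcal E_{\lambda,\lambda}\le\mathcal E_{\lambda,\nu}\le\mathcal E_{\nu,\nu}.\tag{1}$$
Hence their trichotomy holds for every fixed $\nu>0$. At $\nu=0$ it fails.

**Theorem 1.2 (Rates).** Let $|\mathcal H|\ge3$ and $0<\lambda\le1$. The exact marginal-nonuniform rate of $\mathcal E_{\lambda,0}$ is

1. $e^{-n}$ if $\mathcal H$ is finite;
2. $1/n$ if $\mathcal H$ is infinite and has finite star number;
3. $(\log n)/n$ if $\mathcal H$ has infinite star number and $\mathrm{VC}(\mathcal H)<\infty$;
4. arbitrarily slow if $\mathrm{VC}(\mathcal H)=\infty$.

Our main result concerns the fine-grained constants. Let $R_\nu(n)=1/n$ for $\nu>0$, and let $R_0(n)=(\log n)/n$. Define
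$$K_{\lambda,\nu}=\inf_{\mathcal A}\ \sup_\mu\ \limsup_{n\to\infty}\ \sup_{\mathcal D:\,\mathcal D_{\mathcal X}=\mu}\frac{\mathcal E_{\lambda,\nu}(\mathcal A,\mathcal D,n)}{R_\nu(n)},\qquad 
K^{\rm unif}_{\lambda,\nu}=\inf_{\mathcal A}\ \limsup_{n\to\infty}\ \sup_{\mathcal D}\frac{\mathcal E_{\lambda,\nu}(\mathcal A,\mathcal D,n)}{R_\nu(n)}.$$
Thus $K_{\lambda,\nu}$ is the best leading coefficient when the marginal may affect only lower-order terms. For $\nu>0$, the results of DHS and (1) place it between constant multiples of $\mathrm{uVCE}(\mathcal H)/\lambda$ and $\mathrm{uVCE}(\mathcal H)/\nu$.

Let $\eta_\lambda$ be the unique positive solution of
$$e^{\eta}+(1+\lambda)e^{-(1+\lambda)\eta}=2+\lambda.\tag{2}$$
For example, $\eta_1=\log(1+\sqrt3)$, and $\eta_\lambda\sim2\lambda$ as $\lambda\to0$.

We use two exponents, defined in Section 3. The *shallow density* $\mathrm{sd}(\mathcal H)$ measures how many mutually close labelings $m$ points can carry. The *uncentered eluder density* $\mathrm{ued}(\mathcal H)$ counts only those families of labelings that recur along an infinite eluder sequence.

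**Theorem 1.3 (Fine-grained constants).** Let $\mathrm{VC}(\mathcal H)<\infty$ and $0<\lambda\le1$. Then

1. $\displaystyle\limsup_{\nu\downarrow0}\frac{K_{\lambda,\nu}}{\log(1/\nu)}=\frac{\mathrm{ued}(\mathcal H)}{\eta_\lambda}$;
2. $\displaystyle\limsup_{\nu\downarrow0}\frac{K^{\rm unif}_{\lambda,\nu}}{\log(1/\nu)}=\frac{\mathrm{sd}(\mathcal H)}{\eta_\lambda}$;
3. $\displaystyle K_{\lambda,0}=K^{\rm unif}_{\lambda,0}=\frac{\mathrm{sd}(\mathcal H)}{\eta_\lambda}$.

The lower bounds also hold for learners that know the marginal.

Appendix B shows that $\mathrm{ued}\le\mathrm{sd}\le\mathrm{uVCE}$, and that each inequality can be loose by an arbitrary factor. So dependence on the marginal can save an arbitrary factor when $\nu$ is small and positive, while it saves nothing at $\nu=0$. The densities need not be integers. For halfspaces in $\mathbb R^p$, both equal $\lfloor p/2\rfloor$.

## 2 Related Works

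**Multiplicative slack.** The closest work is DHS, which builds on the eluder dimensions of Hanneke and Xu (2024) and Brukhim et al. (2026). From DHS we borrow clean subsamples and blocks of decaying mass. Our Lemma 5.6 is a variant of the exhaustion lemma that they take from Brukhim et al. The optimal first-order bound of Mathiasen et al. (2026) gives $K^{\rm unif}_{\lambda,\nu}=O(\mathrm{VC}(\mathcal H)/\nu)$. Like the bound of DHS, it treats all mistakes of the comparator alike.

**Localization and bounded noise.** Bounds that scale with the disagreement between two concepts are classical. Our Lemma 4.1 is of this kind, and follows the shifted symmetrization in Zhivotovskiy and Hanneke (2018). Under bounded noise, sparse families of concepts are known to force a logarithmic factor (Massart and Nédélec, 2006). This factor is tied to the star number (Hanneke and Yang, 2015; Hanneke, 2016) and to local entropy (Zhivotovskiy and Hanneke, 2018). These works suggest the fourth rate in Theorem 1.2. Their fast rates restrict the labels and hold up to constant factors, whereas we allow arbitrary labels and obtain exact coefficients.

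**Abstention and covers.** Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020) obtain fast rates by abstaining where good candidates disagree. Our aggregation rule hands that region to a second learner. Generating candidates by running a realizable learner on all labelings is the reduction of Hopkins et al. (2022).

**Sparse set systems.** The shallow density is an exponent of the shallow-cell complexity (Chan et al., 2012). Kupavskii and Zhivotovskiy (2020) relate such counts to local packings. Our separation of the two densities follows the idea of Bukh and Goaoc (2019) that a random complex can have many faces and still be locally sparse. Our lower bound uses a regularization in the manner of Alon et al. (2007), and the planting argument as it appears in Mossel et al. (2022).

## 3 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty, and write $\mu$ for the marginal of $\mathcal D$. Classifiers may be randomized, and probabilities include this randomness. Thus $\Delta_{\lambda,\nu}(g,h)$ is affine in $g$. Measurability is discussed in Appendix A.

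Throughout, $L=1+\lambda$ and $d=\max\{1,\mathrm{VC}(\mathcal H)\}$. We assume $d<\infty$ except in item 4 of Theorem 1.2. The letter $C$ denotes a constant that depends only on $d$ and $\lambda$, and may change from line to line. Writing $\Delta_\lambda=\Delta_{\lambda,0}$, we have
$$\Delta_\lambda(g,h)=\mathbb P[g\ne Y=h]-L\,\mathbb P[h\ne Y=g],\qquad \Delta_{\lambda,\nu}(g,h)=\Delta_{\lambda-\nu}(g,h)-\nu\,\mathrm{er}(h).\tag{3}$$

The left side of (2) is strictly convex in $\eta$ and tends to infinity. At $\eta=0$ it equals $2+\lambda$ and has negative slope. Hence $\eta_\lambda$ exists, is unique and is continuous in $\lambda$. The left side is less than $2+\lambda$ on $(0,\eta_\lambda)$.

**Definition 3.1 (Rates).** The class is *learnable at rate $R$* if there is a learner for which every $\mu$ has constants $c_1,c_2>0$ such that $\sup_{\mathcal D:\mathcal D_{\mathcal X}=\mu}\mathcal E_{\lambda,\nu}\le c_1R(c_2n)$ for all $n$. It is *not learnable faster than $R$* if for every learner, some $\mu$ and some $c_1,c_2>0$ satisfy the reverse inequality for infinitely many $n$. The rate is *exact* if both hold. Rates are *arbitrarily slow* if the second holds for every $R\to0$. We read the rate $(\log n)/n$ as $\log(n+1)/n$.

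The *star number* $\mathfrak s$ is the supremum of all $s$ for which there are points $x_1,\dots,x_s$ and concepts $h_0,\dots,h_s$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. It is at least the VC dimension.

**Definition 3.2 (Clusters and densities).** A *$k$-cluster* on a finite set $B\subseteq\mathcal X$ is a nonempty set of concepts, any two of which differ on at least one and at most $k$ points of $B$.

- $N(m,k)$ is the largest size of a $k$-cluster on at most $m$ points.
- $N^\infty(m,k)$ is the largest $N$ for which there is an infinite *eluder sequence* $(B_j,F_j)_{j\ge1}$ of the following kind: $|B_j|\le m$, the set $F_j$ is a $k$-cluster of size $N$ on $B_j$, and the members of $F_j$ agree with each other on $B_1\cup\dots\cup B_{j-1}$.

We set
$$\mathrm{sd}(\mathcal H)=\sup_k\limsup_{m\to\infty}\frac{\log N(m,k)}{\log m},\qquad \mathrm{ued}(\mathcal H)=\sup_k\limsup_{m\to\infty}\frac{\log N^\infty(m,k)}{\log m}.$$

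The blocks $B_j$ may be taken disjoint, since deleting points on which a cluster agrees leaves a cluster. In this notation, $\mathrm{uVCE}(\mathcal H)$ is the largest $r$ with $N^\infty(r,r)=2^r$.

**Definition 3.3 (Distributional cluster size).** For $V\subseteq\mathcal H$, let $N_{V,\mu}(m,k)$ be the least $N$ such that, for each $s\le m$, an i.i.d. sample of $s$ points from $\mu$ almost surely carries no $k$-cluster of more than $N$ members of $V$.

This number is at most $N(m,k)$. It does not increase when $\mu$ is conditioned on a set of positive mass.

We use three known facts, valid for every nonempty $V\subseteq\mathcal H$.

- **(F1)** $V$ has at most $(m+1)^d$ traces on $m$ points (Sauer's lemma).
- **(F2)** Given $m\ge0$ i.i.d. points labeled by a member of $V$, the one-inclusion rule has expected error at most $d/(m+1)$ (Haussler et al., 1994).
- **(F3)** Some deterministic learner, given $m\geq 1$ examples from any distribution, has expected error at most $C(\inf_{h\in V}\mathrm{er}(h)+1/m)$ (Long, 1999; see also Mathiasen et al., 2026, Theorem 2).

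**Lemma 3.4.**

(a) If $J\sim\mathrm{Bin}(m,p)$ and $\Gamma\ge0$ is concave and nondecreasing, then
$$p\,\mathbb E\frac{\Gamma(J)}{J+1}\le\frac{\Gamma((m+1)p)}{m+1}.$$

(b) If $\mathfrak s<\infty$, $h\in\mathcal H$ and $x_1,\dots,x_m\in\mathcal X$, then at most $(\mathfrak st+1)^d$ distinct sets $\{i:g(x_i)\ne h(x_i)\}$ with $g\in\mathcal H$ have size at most $t$.

*Proof.* (a) For $J'\sim\mathrm{Bin}(m+1,p)$ we have $p\,\mathbb P[J=j]/(j+1)=\mathbb P[J'=j+1]/(m+1)$. So the left side is at most $\mathbb E\Gamma(J')/(m+1)$, and Jensen's inequality applies.

(b) Among the sets of size at most $t$, take a minimal subfamily with the same union. Each of its members has a private index, and these indices form a star centered at $h$. So the union has at most $\mathfrak st$ elements. Now apply (F1). ∎

## 4 Rates Without Slack on Shared Mistakes

Empirical risk minimization (ERM) attains all the upper bounds in Theorem 1.2. The extra term in the next lemma will be used in Section 5.

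**Lemma 4.1 (ERM).** There is $\alpha=\alpha(\lambda)>0$ such that every ERM $f$ over $V\subseteq\mathcal H$ on $m\ge1$ examples satisfies, for every $h\in V$,
$$\mathbb E\big[\Delta_\lambda(f,h)+\alpha\,\mu(f\ne h)\big]\le\frac{C\log(m+1)}m.$$
If $\mathfrak s<\infty$, the right side can be replaced by $C'/m$, where $C'$ depends only on $\mathfrak s,d,\lambda$.

*Proof.* Choose $\alpha\in(0,1/2)$ so small that $\omega=\frac{1+\alpha}{1-\alpha}$ satisfies $(1+\alpha)\omega^2\le L-\alpha$. Let $a_g=\mathbb P[g\ne Y=h]$ and $b_g=\mathbb P[h\ne Y=g]$, with empirical versions $\hat a_g,\hat b_g$. Put
$$\xi_1=\sup_{g\in V}\big[(1-\alpha)a_g-(1+\alpha)\hat a_g\big],\qquad \xi_2=\sup_{g\in V}\big[(1-\alpha)\hat b_g-(1+\alpha)b_g\big].$$
Taking $g=h$ shows that both are nonnegative. Since $\hat a_f\le\hat b_f$, we have $a_f\le\omega^2b_f+C(\xi_1+\xi_2)$. Hence
$$\Delta_\lambda(f,h)+\alpha\mu(f\ne h)=(1+\alpha)a_f-(L-\alpha)b_f\le C(\xi_1+\xi_2).$$

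To bound $\mathbb Ee^{\alpha m\xi_i}$, replace the true probabilities by frequencies in a ghost sample, using Jensen's inequality. Then swap each example with its ghost independently with probability $1/2$. Bound the supremum by a sum over the subsets $T$ of the $2m$ examples cut out by the events in question. A pair with one element in $T$ contributes the factor $e^{-\alpha^2}\cosh\alpha\le e^{-\alpha^2/2}$. A pair with both elements in $T$ contributes $e^{-2\alpha^2}$. Therefore
$$e^{\alpha m\mathbb E\xi_i}\le\mathbb Ee^{\alpha m\xi_i}\le\mathbb E\sum_Te^{-\alpha^2|T|/2}.$$
The sum is at most $(2m+1)^d$ by (F1).

If $\mathfrak s<\infty$, apply Lemma 3.4(b) to the examples on which $h$ is right (for $\xi_1$) or wrong (for $\xi_2$). The sum is then at most $\sum_{t\ge0}(\mathfrak st+1)^de^{-\alpha^2t/2}<\infty$. ∎

*Proof of Theorem 1.2.* **Lower bounds.** In cases 1, 2 and 4 they follow from (1) and the trichotomy of DHS. That result states that $\mathcal E_{\lambda,\lambda}$ has exact rate $e^{-n}$ for finite classes with $|\mathcal H|\geq 3$, exact rate $1/n$ for infinite VC classes, and arbitrarily slow rates otherwise. In case 3 we have $\mathrm{sd}(\mathcal H)\ge1$ by Proposition B.1, so Theorem 1.3(3) applies.

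**Upper bounds.** Cases 2 and 3 follow from Lemma 4.1. For finite $\mathcal H$ we argue as DHS do. Let $\delta_\mu$ be the least positive value of $\mu(g\ne h)$ over pairs of concepts, or $1$ if there is none. If $\Delta_\lambda(g,h)>0$, then $a_g>Lb_g$, and so $a_g\ge\delta_\mu/2$. The probability that ERM outputs such a $g$ is at most
$$\mathbb P[\hat a_g\le\hat b_g]\le\mathbb E\,L^{n(\hat b_g-\hat a_g)/2}=\big(1-a_g(1-L^{-1/2})+b_g(L^{1/2}-1)\big)^n\le e^{-na_g(1-L^{-1/2})^2}.$$
A union bound over $g$ gives an exponential rate. ∎

## 5 Fine-Grained Rates

This section proves Theorem 1.3.

### 5.1 Fine-grained upper bound

**Idea.** We run exponential weights, rewarding each expert by the learner's regret against it. Where the experts are nearly unanimous, a large learning rate is safe. Where they are split, the learner earns a surplus proportional to the mass of the region. We hand this region to a second learner, whose cost is only logarithmic in the number of examples that fall in it.

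We use this construction twice. With ERM as the second learner, it settles the case $\nu=0$. We then use the resulting rule as the second learner. A slack $\nu$ lets it work on about $1/\nu$ examples, which turns $\log n$ into $\log(1/\nu)$. This number of examples does not grow with $n$. For a fixed marginal, the only clusters that matter are then those that recur along an eluder sequence.

#### 5.1.1 Aggregation with deferral

Let $\eta>0$, $0<\delta\le1/2$ and $0\le u\le1$. Call $(\eta,\delta,u)$ *admissible* if there is $c\in[0,1/\delta]$ such that, for every $w\in[0,\delta)$ and $p=cw$,
$$(1-w)e^{\eta p}+we^{-\eta L(1-p)}\le1,\qquad (1-w)e^{-\eta(Lp+u)}+we^{\eta(1-p)}\le1.\tag{4}$$

**Lemma 5.1.** (a) If $0<\eta<\eta_\lambda$, then $(\eta,\delta,0)$ is admissible for some $\delta$. (b) If $\eta\ge1$ and $0<u\le1$, then $(\eta,ue^{-\eta}/2,u)$ is admissible.

*Proof.* (a) Both left sides in (4) equal $1$ at $w=0$. Their derivatives there are $-1+\eta c+e^{-\eta L}$ and $-1-\eta Lc+e^\eta$. Both are negative if
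$$(e^\eta-1)/L<\eta c<1-e^{-\eta L}.$$
Such a $c$ exists because $e^\eta+Le^{-\eta L}<1+L$. Now take $\delta$ small.

(b) Take $c=0$. The first inequality is clear, and the second follows from $e^{-u}+u/2\le1$. ∎

**The rule.** Fix an admissible triple, and set
$$\beta=\min\{1,\lambda/(8\eta)\},\qquad\gamma=\beta\lambda\delta/4.$$
The inputs are finitely many deterministic classifiers $g_e$ (the experts), a prior $\pi_1=\pi$ on them, a learner $\mathcal B$, and $m+m'$ examples with $m\geq 1$.

1. At time $t\le m$, let $w_t(x)\le1/2$ be the $\pi_t$-weight of the minority prediction at $x$. Let $W_t=\{x:w_t(x)\ge\delta\}$. The classifier $f_t$ predicts the minority label with probability $cw_t(x)$ outside $W_t$, and with probability $w_t(x)$ on $W_t$.

2. Let $\ell_t$ be the probability that $f_t$ errs on the $t$-th example $(X_t,Y_t)$. For a deterministic classifier $g$, set $r_t(g)=\ell_t$ if $g(X_t)=Y_t$, and $r_t(g)=-L(1-\ell_t)$ otherwise. Update $\pi_{t+1}(e)\propto\pi_t(e)\exp(\eta G_t(e))$, where
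$$G_t(e)=\begin{cases}r_t(g_e)-u\,\mathbb 1[g_e(X_t)\ne Y_t],&X_t\notin W_t,\\ \beta r_t(g_e)+\gamma,&X_t\in W_t.\end{cases}$$

3. Draw $t\in[m]$ uniformly. Train $\mathcal B$ on those of the last $m'$ examples that fall in $W_t$. The output $\hat g$ follows $f_t$ outside $W_t$. On $W_t$ it follows $f_t$ with probability $\beta$, and $\mathcal B$ otherwise.

**Lemma 5.2.** Fix $\mathcal D$, a concept $h$, and a concave nondecreasing $\Gamma\ge0$. Suppose that for every $W$ of positive mass and every $j\ge0$, the learner $\mathcal B$ satisfies $\mathbb E\Delta_\lambda(\mathcal B,h)\le\Gamma(j)/(j+1)$ when trained on $j$ examples from $\mathcal D(\cdot\mid X\in W)$ and evaluated under that distribution. Then for every distribution $Q$ on the experts,
$$\mathbb E\Delta_\lambda(\hat g,h)\le u\,\mathrm{er}(h)+3\,\mathbb E_{e\sim Q}\mathbb P[g_e\ne Y=h]+\frac{\mathrm{KL}(Q\|\pi)}{\eta m}+\frac{\sup_{z\ge0}(\Gamma(z)-\gamma z)}{m'+1}.$$

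*Proof.* **The total weight does not grow.** We claim that $\sum_e\pi_t(e)\exp(\eta G_t(e))\le1$. If $X_t\notin W_t$, this follows from the first inequality in (4) when the majority is right, and from the second when it is wrong.

If $X_t\in W_t$, let $v$ be the weight of the wrong experts. Then $\ell_t=v$ and $v(1-v)\ge\delta/2$. Under $\pi_t$, the variable $r_t(g_e)$ has mean $-\lambda v(1-v)$ and second moment at most $4v(1-v)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\eta\beta\le\lambda/8$, we get
$$\sum_e\pi_t(e)\exp(\eta\beta r_t(g_e))\le1-\tfrac12\eta\beta\lambda v(1-v)\le e^{-\eta\gamma}.$$
This proves the claim. Multiplying over $t$ gives $\sum_e\pi(e)\exp(\eta\sum_tG_t(e))\le1$. By Jensen's inequality,
$$\mathbb E_{e\sim Q}\sum_tG_t(e)\le\mathrm{KL}(Q\|\pi)/\eta.$$

**Pass from the experts to $h$.** We have
$$r_t(h)\le r_t(g_e)+L\,\mathbb 1[g_e(X_t)\ne Y_t=h(X_t)],\qquad \mathrm{er}(g_e)\le\mathrm{er}(h)+\mathbb P[g_e\ne Y=h].$$
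Write $\Delta_\lambda(g,h;W)$ for the contribution of $X\in W$ to $\Delta_\lambda(g,h)$. The $t$-th example is independent of $(f_t,W_t)$, and $L+u\le3$. So for uniform $t$, the quantity
$$\mathbb E\big[\Delta_\lambda(f_t,h;W_t^c)+\beta\Delta_\lambda(f_t,h;W_t)+\gamma\mu(W_t)\big]$$
is at most the sum of the first three terms in the statement.

**Add the second learner.** Condition on $W_t$ and put $z=(m'+1)\mu(W_t)$. By Lemma 3.4(a),
$$(1-\beta)\,\mathbb E\Delta_\lambda(\mathcal B,h;W_t)-\gamma\mu(W_t)\le\frac{\Gamma(z)-\gamma z}{m'+1}.$$
Adding the two bounds proves the lemma. ∎

#### 5.1.2 No slack on shared mistakes

**Proposition 5.3.** For every $\varepsilon>0$ there are $k$ and $B$, depending only on $d,\lambda,\varepsilon$, with the following property. Every nonempty $V\subseteq\mathcal H$ has a learner $\mathcal B_V$ such that, for all $\mathcal D$, all $h\in V$ and all $n\ge0$,
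$$\mathbb E_{S\sim \mathcal D^n}\Delta_\lambda(\mathcal B_V(S),h)\le\frac{\eta_\lambda^{-1}\log N_{V,\mu}(n,k)+\varepsilon\log(n+1)+B}{n+1}.$$

*Proof.* Fix a small $\zeta\le1/8$. Let $k=\lceil8d/(\alpha\eta_\lambda\zeta^3)\rceil$, with $\alpha$ from Lemma 4.1, and write $N=N_{V,\mu}(n,k)$. Since $\Delta_\lambda\le1$, small $n$ are absorbed in $B$. For large $n$, put $m=\lfloor\zeta n\rfloor$ and $s=\lceil n/(\zeta\log n)\rceil\le m$.

**The learner.** We use four disjoint parts of the sample.

- Compute an ERM $f$ over $V$ on $m$ examples.
- Take $s$ further instances. For each trace of $V$ on them, the one-inclusion rule trained on that trace is an expert. The prior puts half its mass uniformly on all traces, and half uniformly on the traces within Hamming distance $k/2$ of $f$.
- Aggregate on $n-3m$ examples, using Lemma 5.1(a) with $\eta=(1-\zeta)\eta_\lambda$.
- Use ERM over $V$ as the second learner, with $m'=m$.

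Call the result $\hat g$. The learner outputs $f$ with probability $\zeta^2$, and $\hat g$ otherwise.

**The expert for $h$.** Let $e$ be the trace of $h$. By (F2), $\mathbb E\mu(g_e\ne h)\le d\zeta(\log n)/n$. The traces within distance $k/2$ of $f$ come from a $k$-cluster, so almost surely there are at most $N$ of them. By Markov's inequality, $e$ fails to be among them with probability at most $2s\,\mathbb E\mu(f\ne h)/k$. For large $n$ we have $s\log(s+1)\le2n/\zeta$, so (F1) gives
$$\mathbb E\log\frac1{\pi(e)}\le\log(2N)+\frac{4dn}{\zeta k}\,\mathbb E\mu(f\ne h).$$

**Aggregate.** By Lemma 4.1, the hypothesis of Lemma 5.2 holds with $\Gamma(z)=C\log(2+z)$. The supremum in that lemma is then a constant depending only on $d,\lambda,\zeta$. Take $Q$ to be the point mass at $e$. Since $\eta(n-3m)\ge(1-4\zeta)\eta_\lambda n$, the choice of $k$ gives
$$\mathbb E\Delta_\lambda(\hat g,h)\le\frac{\log N}{(1-4\zeta)\eta_\lambda n}+\alpha\zeta^2\,\mathbb E\mu(f\ne h)+\frac{C\zeta\log n+B'}n,$$
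where $B'$ depends only on $d,\lambda,\zeta$. The right side is nonnegative, so it also bounds $(1-\zeta^2)\mathbb E\Delta_\lambda(\hat g,h)$.

**Cancel the distance term.** By Lemma 4.1,
$$\zeta^2\,\mathbb E\Delta_\lambda(f,h)\le-\alpha\zeta^2\,\mathbb E\mu(f\ne h)+C\zeta(\log n)/n.$$
Add the two bounds and use $\log N\le d\log(n+1)$. The total is at most
$$\frac{\eta_\lambda^{-1}\log N+C\zeta\log(n+1)+B'}{n}.$$
Choose $\zeta$ with $C\zeta\le\varepsilon$, and enlarge $B'$ to replace the denominator by $n+1$. ∎

#### 5.1.3 A prior whose cost has no $\log n$ term

**Lemma 5.4.** Let $0<u\le1/2$ and $m\geq 1$. From $V$ and $3m$ examples one can construct finitely many experts and a prior $\pi$ with the following property. For every $\mathcal D$ and $h\in V$, there is a data-dependent distribution $Q$ on the experts such that
$$\mathbb E\,\mathbb E_{e\sim Q}\mathbb P[g_e\ne Y=h]\le\frac{2d}m,\qquad\mathbb E\,\mathrm{KL}(Q\|\pi)\le C\big(\log(1/u)+um\,\mathrm{er}(h)\big).$$

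*Proof.* Split the examples into $S^{(0)},S^{(1)},S^{(2)}$, each of size $m$. Train the learner of (F3) on $S^{(0)}$ to get $f$.

**The prior.** An expert is a record of the random choices in the following procedure, and $\pi$ is the law of this record.

1. Let $I$ index the examples of $S^{(1)}$ on which $f$ errs. Choose a uniformly random trace of $V$ on them, and keep those whose labels agree with it. Keep each other example of $S^{(1)}$ independently with probability $u$.
2. Run the one-inclusion rule on the kept examples to get $f'$. If they are not realizable by $V$, set $f'=f$. Let $U=\{x:f'(x)\ne f(x)\}$.
3. Choose a uniformly random trace of $V$ on the $J$ instances of $S^{(2)}$ that lie in $U$. Run the one-inclusion rule on this trace to get $f''$.

The expert predicts with $f''$ on $U$, and with $f$ elsewhere.

Let $Q$ be the law of the record under two changes. Both traces are those of $h$, and no example on which $h$ errs is kept. All expectations below include $Q$.

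**Accuracy.** Given $f$, each example $(x,y)$ of $S^{(1)}$ is kept independently with probability
$$\mathbb 1[h(x)=y]\,\big(\mathbb 1[f(x)\ne y]+u\,\mathbb 1[f(x)=y]\big).$$
Given their number, the kept examples are i.i.d. from the corresponding reweighting of $\mathcal D$, and are labeled by $h$. By (F2) and Lemma 3.4(a),
$$\mathbb E\big[\mathbb P[f\ne Y=h,\ X\notin U]+u\,\mathbb P[f=Y=h,\ X\in U]\big]\le d/m.\tag{5}$$
In the same way, $\mathbb E\mu(U\cap\{f''\ne h\})\le d/m$. These two bounds give the first claim.

**Cost.** Let $M$ be the number of mistakes of $h$ on $S^{(1)}$. Comparing the probabilities of a record under $Q$ and $\pi$ gives
$$\mathrm{KL}(Q\|\pi)\le d\log(1+|I|)+M\log\frac1{1-u}+d\,\mathbb E_Q\log(1+J).$$
The middle term has expectation at most $2um\,\mathrm{er}(h)$. By (5),
$$\mathbb E\mu(U)\le\mathrm{er}(h)+\mathbb E\,\mathrm{er}(f)+d/(um).$$
With (F3), this shows that $\mathbb E|I|$ and $\mathbb EJ$ are at most $(C/u)(1+um\,\mathrm{er}(h))$. Jensen's inequality and $\log(1+z)\le z$ give the second claim. ∎

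#### 5.1.4 A small slack on shared mistakes

**Proposition 5.5.** For every $\varepsilon>0$ there are $k$ and $B$, depending only on $d,\lambda,\varepsilon$, such that the following holds. For each $u\in(0,1/2]$ there is an integer $m_0$, and for each nonempty $V\subseteq\mathcal H$ a learner $\mathcal A_{V,u}$, with this guarantee. Suppose that $0\le\rho\le d+1$, $b\ge0$, and
$$\log N_{V,\mu}(j,k)\le\rho\log(j+1)+b\qquad\text{for all }j\le m_0.$$
Then for every $\mathcal D$ with marginal $\mu$, every $h\in V$ and every $n\ge1$,
$$\mathbb E_{S\sim \mathcal D^n}\Delta_\lambda(\mathcal A_{V,u}(S),h)\le u\,\mathrm{er}(h)+\frac{(\rho/\eta_\lambda+\varepsilon)\log(1/u)+B(1+b)}n.$$

*Proof.* Fix a small $\zeta\le1/8$. Take $k$, $B_0$ and $\mathcal B_V$ from Proposition 5.3 with accuracy $\zeta$. Small $n$ are absorbed in $B$, so assume $m=\lfloor\zeta n\rfloor\ge\zeta n/2$.

**The learner.** Build the experts of Lemma 5.4 from $3m$ examples. Aggregate them on $m$ further examples, with the triple $(\eta,ue^{-\eta}/4,u/2)$ where $\eta=\zeta^{-2}$. This triple is admissible by Lemma 5.1(b). Use $\mathcal B_V$ as the second learner, with $m'=n-4m$. Note that $\gamma/u$ is a positive constant depending only on $\lambda$ and $\zeta$.

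**The cost of the second learner.** Choose $m_0$ so that $d\log(j+1)/\eta_\lambda\le\gamma j/2$ for all $j>m_0$. Let $A=\rho/\eta_\lambda+\zeta$. Conditioning does not increase $N_{V,\mu}$, so Proposition 5.3 gives the hypothesis of Lemma 5.2 with
$$\Gamma(z)=A\log(1+z)+B_0+b/\eta_\lambda+\gamma z/2.$$
The last term covers the sample sizes $j>m_0$, by (F1). Apply the inequality $\log(1+z)\le\log(1+y)+z/(1+y)$ with $y=2A/\gamma$. It yields
$$\sup_{z\ge0}(\Gamma(z)-\gamma z)\le A\log(1/u)+B_1(1+b),$$
where $B_1$ depends only on $d,\lambda,\zeta$.

**Combine.** By Lemmas 5.2 and 5.4, the expected value of $\Delta_\lambda$ is at most
$$\Big(\frac12+C\zeta^2\Big)u\,\mathrm{er}(h)+\frac{6d+C\zeta^2\log(1/u)}m+\frac{A\log(1/u)+B_1(1+b)}{(1-4\zeta)n}.$$
The coefficient of $\log(1/u)/n$ is at most $\rho/\eta_\lambda+C\zeta$. Taking $\zeta$ small enough proves the claim. ∎

#### 5.1.5 Classes of small diameter

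**Lemma 5.6 (Exhaustion).** For all $\mu,m,k$ there is $r>0$ such that $N_{V,\mu}(m,k)\le N^\infty(m,k)$ whenever $\mu(g\ne h)\le r$ for all $g,h\in V$.

*Proof.* Fix $1\le s\le m$, and let $N=N^\infty(m,k)+1$. Let $A_r\subseteq\mathcal X^s$ consist of the tuples that carry a $k$-cluster of $N$ concepts with pairwise $\mu$-distances at most $r$. It suffices to show that $\mu^s(A_r)=0$ for some $r>0$.

Suppose not. Choose $r_1,r_2,\ldots>0$ recursively so that
$$sNr_j\sum_{i<j}\frac1{\mu^s(A_{r_i})}\le2^{-j-1}.$$
Draw independent blocks $B_j\sim\mu^s(\cdot\mid A_{r_j})$. For each fixed value of $B_j$, a witnessing cluster disagrees on a set of mass at most $Nr_j$. An earlier block $B_i$ meets this set with probability at most $sNr_j/\mu^s(A_{r_i})$.

So with probability at least $1-2^{-j-1}$, the block $B_j$ carries a $k$-cluster of size $N$ that agrees on all earlier blocks. With probability at least $1/2$ this holds for every $j$. This contradicts the definition of $N^\infty(m,k)$. ∎

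#### 5.1.6 Proof of the upper bounds in Theorem 1.3

**Item 3.** Apply Proposition 5.3 with $V=\mathcal H$, and let $\varepsilon\to0$. This gives $K_{\lambda,0}\le K^{\rm unif}_{\lambda,0}\le\mathrm{sd}(\mathcal H)/\eta_\lambda$.

**Item 2.** Fix $\varepsilon\in(0,1)$ and $0<\lambda'<\lambda$. For $0<\nu\le\min\{1/2,\lambda-\lambda'\}$, equation (3) gives $\Delta_{\lambda,\nu}\le\Delta_{\lambda'}-\nu\,\mathrm{er}(h)$.

Apply Proposition 5.5 with $\lambda'$ in place of $\lambda$, and with $u=\nu$, $V=\mathcal H$ and $\rho=\mathrm{sd}(\mathcal H)+\varepsilon$. By the definition of $\mathrm{sd}$, its hypothesis holds for all $j$ and $\mu$, with a constant $b$ independent of $\nu$. Hence
$$K^{\rm unif}_{\lambda,\nu}\le\Phi:=(\rho/\eta_{\lambda'}+\varepsilon)\log(1/\nu)+B(1+b).$$
Divide by $\log(1/\nu)$ and let $\nu\to0$. Then let $\varepsilon\to0$ and $\lambda'\to\lambda$.

**Item 1.** Keep this notation, but take $\rho=\mathrm{ued}(\mathcal H)+\varepsilon$. Choose $b$ so that $\log N^\infty(j,k)\le\rho\log(j+1)+b$ for all $j$. It suffices to prove $K_{\lambda,\nu}\le\Phi$.

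Let $t=1/\log n$. Set aside $m=\lceil\sqrt n\rceil$ examples, write $\widehat{\mathrm{er}}$ for the empirical error on them, and let $f$ be an ERM. If $\widehat{\mathrm{er}}(f)>t$, output $f$. Otherwise run $\mathcal A_{V,\nu}$ on the remaining examples, where
$$V=\{g\in\mathcal H:\widehat{\mathrm{er}}(g)\le4t\}.$$

By the VC inequality (Devroye et al., 1996, Theorem 12.5), we have $|\mathrm{er}-\widehat{\mathrm{er}}|\le t^2$ throughout $\mathcal H$, except with probability at most $8(m+1)^de^{-mt^4/32}=o(1/n)$. Condition on a sample for which this holds. Let $n$ be large in terms of $\mu$ and the fixed parameters, and let $h\in\mathcal H$.

*Case 1: $\widehat{\mathrm{er}}(f)>t$.* Then $\mathrm{er}(h)\ge t-t^2$, and
$$\Delta_{\lambda,\nu}(f,h)\le\mathrm{er}(f)-(1+\nu)\mathrm{er}(h)\le2t^2-\nu(t-t^2)\le0.$$

*Case 2: $\widehat{\mathrm{er}}(f)\le t$.* Every member of $V$ has error at most $5t$, so $V$ has $\mu$-diameter at most $10t$. Since $m_0$ does not depend on $n$, Lemma 5.6 gives the hypothesis of Proposition 5.5 for large $n$. The output $\hat g$ therefore satisfies $\mathbb E\Delta_{\lambda,\nu}(\hat g,h)\le\Phi/(n-m)$ whenever $h\in V$.

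If $h\notin V$, we use this bound with the comparator $f\in V$:
$$\mathbb E\,\mathrm{er}(\hat g)\le2(t+t^2)+\frac{\Phi}{n-m}\le4t-t^2\le\mathrm{er}(h).$$
So $\mathbb E\Delta_{\lambda,\nu}(\hat g,h)\le0$.

Altogether $\mathcal E_{\lambda,\nu}\le\Phi/n+o(1/n)$, uniformly over all $\mathcal D$ with marginal $\mu$. ∎

### 5.2 Fine-grained lower bound

**Idea.** We hide one member of a cluster in a block of $m$ points with noisy labels. Each relevant point is seen about $\log m$ times. This is just too few to locate any point where the hidden concept departs from a reference concept, and the noise is low enough that guessing does not pay. The hidden concept errs on a constant fraction of the block. But a learner that follows the reference shares almost all of these mistakes, and for $\nu\ll1/m$ they earn it almost no slack.

**Lemma 5.7 (One block).** Fix $k\ge1$ and $\varepsilon>0$, and let $m$ be sufficiently large. For every $k$-cluster $F$ on a set $B$ of at most $m$ points, there are weights $a:B\to[0,C\log m]$ with the following property.

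Let $n\geq 1$, and let $\mu$ satisfy $\mu(\{x\})=a(x)/n$ for $x\in B$. Let $t$ be the mass of the points outside $B$ on which members of $F$ disagree. Then for every learner $\mathcal A$ and every $\nu\in[0,\lambda]$, some $\mathcal D$ with marginal $\mu$ satisfies
$$n\,\mathcal E_{\lambda,\nu}(\mathcal A,\mathcal D,n)\ge\frac{\log|F|}{\eta_\lambda}-\varepsilon\log m-C\nu m\log m-2nt.$$

*Proof.* Fix a small $\zeta>0$. Asymptotic notation refers to $m\to\infty$ with $\lambda,k,\zeta$ fixed. It is uniform in $F$, $n$ and $\mu$.

**Setup.** Fix $h_0\in F$. Identify each member of $F$ with the set of at most $k$ points of $B$ on which it differs from $h_0$. Let $\ell$ be the most common size of these sets. Color $B$ with $\ell$ colors, and keep the sets of size $\ell$ that have one point of each color. A random coloring shows that we can keep a family $F_1$ with $|F_1|\ge|F|/((k+1)k^k)$. Write its members as tuples $\theta=(\theta_1,\dots,\theta_\ell)$ ordered by color, with corresponding concepts $h_\theta$. (If $\ell=0$, all weights are zero and the sums over colors below are empty.)

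**A well-spread prior.** For $I\subseteq[\ell]$, let $\deg(\theta_I)$ be the number of members of $F_1$ that agree with $\theta$ on $I$. Group the tuples by the vector $(\lfloor\log_2\deg(\theta_I)\rfloor)_{I}$. There are at most $\Lambda=(1+k\log_2m)^{2^k}$ groups. Let $\Theta$ be uniform on the largest group, and let $H_i$ be the Shannon entropy of $\Theta_i$ given $\Theta_1,\dots,\Theta_{i-1}$. Then
$$H_i\le\log m,\qquad\sum_iH_i=\log|F|-o(\log m).\tag{6}$$

On this group, $\deg(\theta_I)\in[D_I,2D_I)$ for some $D_I$. So $\Theta_I$ takes at most $|F_1|/D_I$ values, each with probability at most $2\Lambda D_I/|F_1|$. Its entropy is thus at most $\log(|F_1|/D_I)$. By the chain rule, and because conditioning reduces entropy, it is also at least $\sum_{i\in I}H_i$. Hence
$$\mathbb P[\Theta_I=\theta_I]\le2\Lambda\exp\Big(-\sum_{i\in I}H_i\Big)\qquad\text{for all }I\text{ and }\theta.\tag{7}$$

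**Parameters.** Let $q_0=1/(2+\lambda)$ and $q_1=q_0e^{\eta_\lambda}$. By (2), $1-q_1=(1-q_0)e^{-L\eta_\lambda}$. With $g_1=q_1-L(1-q_1)$, the binary relative entropy therefore satisfies
$$\mathrm{kl}(q_1\|q_0)=\eta_\lambda g_1>0.$$
Choose $q\in(0,q_0)$ so close to $q_0$ that $\kappa=\mathrm{kl}(q_1\|q)$ satisfies $\eta_\lambda g_1\le\kappa\le(1+\zeta)\eta_\lambda g_1$. Since $q<q_0$, the number $g_0=1-q-Lq$ is positive.

Call color $i$ *active* if $H_i\ge\zeta\log m$. Give each point of an active color $i$ the weight $a_i=(1-2\zeta)H_i/\kappa$, and give the other colors the weight $a_i=0$.

**Construction.** Under $\mathcal D_\theta$, the label of $x\in B$ differs from $h_0(x)$ with probability $q_1$ if $x\in\theta$, and with probability $q$ otherwise. Outside $B$, the label is $h_0(x)$. Draw $\Theta$, and then $S\sim\mathcal D_\Theta^n$.

**The learner cannot locate any hidden point.** Given $S$, let $\Theta'$ be an independent draw from the posterior of $\Theta$. We claim that
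$$\mathbb P[\Theta'_i=\Theta_i]=o(1)\qquad\text{for every active }i.\tag{8}$$
Let $R_x$ be the likelihood ratio of $q_1$ against $q$ for the labels observed at $x$, with $R_x=1$ if there are none. Write $P(\theta)$ for the prior probability of $\theta$, and put
$$Z=\sum_\theta P(\theta)\prod_{x\in\theta}R_x,\qquad Z_i=\sum_{\theta:\,\theta_i=\Theta_i}P(\theta)\prod_{x\in\theta}R_x.$$
Then $\mathbb P[\Theta_i'=\Theta_i]=\mathbb E[Z_i/Z]$. The variable $Z$ is the density of the law of $S$ with respect to the model in which every point of $B$ has parameter $q$. Hence $\mathbb P[Z\le z]\le z$ for every $z>0$.

Let $G$ be the event that $\log R_{\Theta_j}\le(1-\zeta)H_j$ for all $j$. For inactive $j$ this inequality holds almost surely. For active $j$, given $\Theta$, the variable $\log R_{\Theta_j}$ is a sum of $n$ i.i.d. terms. It has mean $a_j\kappa=(1-2\zeta)H_j$ and variance $O(\log m)$. By Chebyshev's inequality, $\mathbb P[G^c]=O(1/\log m)$.

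Condition on $\Theta$, on all instances, and on the labels at the points of $\Theta$. This determines $G$, and the remaining ratios $R_x$ are independent with mean $1$. Group the terms of $Z_i$ by the set $I=\{j:\theta_j=\Theta_j\}$, which contains $i$. By (7),
$$\mathbb E[Z_i\mathbb 1_G]\le\sum_{I\ni i}2\Lambda\exp\Big(-\zeta\sum_{j\in I}H_j\Big)\le2^{k+1}\Lambda m^{-\zeta^2}.$$
Since $Z_i\le Z$, we conclude that
$$\mathbb E[Z_i/Z]\le\mathbb P[G^c]+\frac1{\log m}+2^{k+1}\Lambda m^{-\zeta^2}\log m=o(1).$$
This proves (8).

**The learner's excess on the block.** Let $p_x$ be the probability, given $S$, that the learner's prediction at $x$ differs from $h_0(x)$. The contribution of $x\in B$ to $n\Delta_\lambda(\mathcal A_S,h_\Theta)$ is $a(x)g_1(1-p_x)$ if $x\in\Theta$, and $a(x)g_0p_x$ otherwise. Put $\pi_x=\mathbb P[x\in\Theta\mid S]$. Whatever $p_x$ is, the posterior mean of this contribution is at least
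$$a(x)\min\{g_1\pi_x,\ g_0(1-\pi_x)\}\ \ge\ a(x)\,g_1\Big(\pi_x-\frac{g_0+g_1}{g_0}\,\pi_x^2\Big).$$
Indeed, the minimum equals $g_1\pi_x$ when $\pi_x\le g_0/(g_0+g_1)$, and otherwise the right side is nonpositive.

Summing over the points of color $i$, we have $\sum_x\pi_x=1$ and $\mathbb E\sum_x\pi_x^2=\mathbb P[\Theta_i'=\Theta_i]$. By (8) and then (6), the expected contribution of $B$ is at least
$$(1-o(1))\,g_1\sum_ia_i\ \ge\ \frac{\log|F|-4k\zeta\log m}{\eta_\lambda}-o(\log m).$$

**Subtract the slack.** Passing from $\Delta_\lambda$ to $\Delta_{\lambda,\nu}$ lowers the contribution of $B$ by at most $\nu n\mu(B)\le C\nu m\log m$. Outside $B$, the concept $h_\Theta$ is right except on a set of mass at most $t$, so this region contributes at least $-2nt$. Take $\zeta$ with $4k\zeta/\eta_\lambda<\varepsilon$, and choose a $\theta$ that attains at least the average. ∎

*Proof of the lower bounds in Theorem 1.3.* Realizable distributions show that all the constants are nonnegative. So in each item we may assume that the relevant density $\rho$ is positive. Fix $0<\varepsilon<\rho$. Choose $k$ such that the relevant count, $N^\infty(m,k)$ or $N(m,k)$, is at least $m^{\rho-\varepsilon}$ for infinitely many $m$. Below we use only large $m$ of this kind. The constant $C$ is that of Lemma 5.7.

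**Item 1.** Take an eluder sequence $(B_j,F_j)$ with disjoint blocks that witnesses $N^\infty(m,k)$. Let $a^{(j)}$ be the weights that Lemma 5.7 assigns to $F_j$, and put $n_j=j!\,\lceil Cm\log m\rceil$. For $j\ge2$, give each $x\in B_j$ the mass $a^{(j)}(x)/n_j$. Then $B_j$ has mass at most $1/j!$. Put the remaining mass on one point of $B_1$. This defines a single marginal $\mu$.

Outside $B_j$, the members of $F_j$ disagree only on later blocks, up to a null set. The total mass $t_j$ of these blocks satisfies $n_jt_j\to0$. Take $\nu=1/(m\log m)$, and apply Lemma 5.7 at the sample sizes $n_j$. This gives
$$K_{\lambda,\nu}\ge\Big(\frac{\rho-\varepsilon}{\eta_\lambda}-\varepsilon\Big)\log m-C.$$
Since $\log(1/\nu)\sim\log m$, the claim follows by letting $m\to\infty$ and then $\varepsilon\to0$.

**Item 2.** Take a $k$-cluster of size $N(m,k)$, and a point $x_0$ of its block. Keep at least half of the cluster so that the kept concepts agree at $x_0$, and delete $x_0$ from the block. For each large $n$, use the masses of Lemma 5.7 and put the remaining mass on $x_0$. Then $t=0$, and we conclude as in item 1.

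**Item 3.** Fix a point $x_0$ and set $n_0=1$. We construct blocks recursively. Given $U=\{x_0\}\cup B_1\cup\dots\cup B_{j-1}$, choose $m_j>n_{j-1}$ so large that
$$2^{|U|}\le m_j^{\varepsilon},\qquad C/\log m_j\le2^{-j}/n_{j-1}.$$
Take a $k$-cluster of size $N(m_j,k)$, keep the members with the most common restriction to $U$, and delete $U$ from its block. We obtain a cluster $F_j$ on a block $B_j$ that agrees on $U$, with $|F_j|\ge m_j^{\rho-2\varepsilon}$.

Set $n_j=\lceil m_j\log^2m_j\rceil$, and give $B_j$ the masses of Lemma 5.7 for $n=n_j$. Its total mass is at most $2^{-j}/n_{j-1}$. Put the remaining mass on $x_0$. The blocks after $B_j$ then have total mass at most $2^{-j}/n_j$.

Since $\log n_j\sim\log m_j$, Lemma 5.7 with $\nu=0$ gives $K_{\lambda,0}\ge(\rho-2\varepsilon)/\eta_\lambda-\varepsilon$. Let $\varepsilon\to0$.

None of these marginals depends on the learner, so the bounds also hold when the learner knows the marginal. ∎

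## 6 Conclusion

We determined how much slack on shared mistakes the relaxed marginal-nonuniform rates require. Classes of finite star number need none. Every other VC class needs some, and reducing it to $\nu$ costs a logarithm of $1/\nu$. The exact leading coefficient is the uncentered eluder density divided by $\eta_\lambda$. When the slack is removed altogether, the rate becomes $(\log n)/n$, and its coefficient is the same as in uniform learning.

Our results for $\nu>0$ describe the upper limit as $\nu\to0$ for a fixed class and a fixed $\lambda$. The additive constants in our bounds depend on the class. It remains open to determine $K_{\lambda,\nu}$ up to a universal factor over the whole range $0<\nu\le\lambda$. Such a formula would have to pass from $\mathrm{uVCE}$ at $\nu=\lambda$ to $\mathrm{ued}$ as $\nu\to0$.

## Appendix A. Measurability

We adopt the assumptions of DHS. The space $\mathcal X$ is Polish, and $\mathcal H$ is parameterized by a Polish space through a jointly Borel map. The basic learning rules are chosen to be universally measurable. The subclasses $V$ that we use are cut out by Borel conditions on the parameter, and the distance $\mu(g\ne h)$ is Borel in the parameters of $g$ and $h$. Hence the events asserting that a cluster exists, including those in Lemma 5.6, are analytic and so universally measurable.

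## Appendix B. The uncentered eluder density

**Proposition B.1.** For every VC class, $\mathrm{ued}(\mathcal H)\le\mathrm{sd}(\mathcal H)\le\mathrm{uVCE}(\mathcal H)$. Both densities are $0$ if $\mathfrak s<\infty$, and both are at least $1$ if $\mathfrak s=\infty$.

*Proof.* The first inequality holds because $N^\infty\le N$.

For the second, let $r=\mathrm{uVCE}(\mathcal H)$. Suppose that for every finite $U\subseteq \mathcal X$, some family of concepts that agrees on $U$ shatters $r+1$ points. Then we could build, block by block, an eluder sequence witnessing $\mathrm{uVCE}(\mathcal H)\ge r+1$. So some finite $U$ splits $\mathcal H$ into at most $2^{|U|}$ classes of VC dimension at most $r$. Hence $N(m,k)\le2^{|U|}(m+1)^r$.

If $\mathfrak s<\infty$, then $N(m,k)\le(\mathfrak sk+1)^d$ by Lemma 3.4(b). If $\mathfrak s=\infty$, then for any finite $U$, a star with $2^{|U|}m$ leaves has $m$ leaves that agree on $U$. They form a $2$-cluster on their $m$ star points. Repeating this gives $N^\infty(m,2)\ge m$. ∎

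In the examples we identify sets with their indicator functions.

**Example B.2 ($\mathrm{sd}=1$ with $\mathrm{uVCE}$ large).** Partition $\mathcal X$ into infinitely many sets of size $r$, and let $\mathcal H$ consist of the sets contained in a single part. The parts form an eluder sequence of shattered blocks, and $\mathrm{VC}(\mathcal H)=r$, so $\mathrm{uVCE}(\mathcal H)=r$. Any $m$ points carry at most $1+2^rm$ traces, and $\mathfrak s=\infty$. Hence $\mathrm{ued}=\mathrm{sd}=1$.

**Example B.3 ($\mathrm{ued}=1$ with $\mathrm{sd}$ large).** Fix an integer $r\ge2$. Consider the random graph on $M$ vertices with edge probability $M^{-1/r}$. For each fixed $j$, it has the following two properties with probability tending to $1$.

- *Every set of $v\le j$ vertices spans at most $rv$ edges.* Indeed, the expected number of subgraphs with $v$ vertices and $rv+1$ edges is $O(M^{-1/r})$.
- *It has $\Omega(M^{(r+1)/2})$ cliques of size $r$.* This is the order of the expected number. The variance divided by the squared mean is $O\big(\sum_{v=2}^rM^{-v+v(v-1)/(2r)}\big)=o(1)$.

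For each $j$, fix such a graph $G_j$, with the numbers of vertices tending to infinity. Let $\mathcal X$ be the vertex set of their disjoint union, and let $\mathcal H$ consist of all cliques of size at most $r$, including the empty one. Then $\mathrm{VC}(\mathcal H)\le r$. The $r$-cliques of $G_j$ form a $2r$-cluster, so $\mathrm{sd}(\mathcal H)\ge(r+1)/2$.

Now take an eluder sequence with disjoint blocks of at most $m$ points. Some block avoids $G_1,\dots,G_m$. Every nonempty subgraph of the graph induced on that block has a vertex of degree at most $2r$. Removing such vertices one at a time shows that the block contains at most $1+4^rm$ cliques. Every trace is a clique, so $N^\infty(m,k)\le1+4^rm$ for every $k$. The singletons give $\mathfrak s=\infty$, and hence $\mathrm{ued}(\mathcal H)=1$.

For this class, the coefficient in Theorem 1.3(1) is $1/\eta_\lambda$, while those in items 2 and 3 are at least $(r+1)/(2\eta_\lambda)$.

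**Example B.4 (A fractional value).** Take the disjoint union of countably many copies of every finite graph without a $4$-cycle, and let $\mathcal H$ be its set of edges. Such a graph on $m$ vertices has $O(m^{3/2})$ edges (Kővári et al., 1954), so $\mathrm{sd}\le 3/2$. Incidence graphs of projective planes attain this order, and the copies of any one of them form an eluder sequence. So $\mathrm{ued}=\mathrm{sd}=3/2$.

**Example B.5 (Halfspaces).** Let $\mathcal H$ be the class of closed affine halfspaces in $\mathbb R^p$, where $p\ge2$, and let $r=\lfloor p/2\rfloor$. On the moment curve $(t,t^2,\dots,t^p)$, the inequality $\prod_{i\le r}(t-t_i)^2\le0$ defines a halfspace that contains exactly $r$ prescribed points of the curve. Disjoint blocks on the curve therefore give $N^\infty(m,2r)\ge\binom mr$.

Conversely, take a $k$-cluster on points $x_1,\dots,x_m$. Represent each member by a vector $w\in\mathbb R^{p+1}$ that separates its trace strictly, and fix one member $w_0$. Scale each vector $(x_i,1)$ by a nonzero real number to get $z_i$ with $\langle w_0,z_i\rangle=1$. The points $z_i$ lie in a $p$-dimensional affine space, and a member $w$ differs from $w_0$ exactly on $\{i:\langle w,z_i\rangle<0\}$. Clarkson and Shor (1989) show that halfspaces cut off $O(m^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil})$ subsets of size at most $k$ from $m$ points in $\mathbb R^p$. Hence $\mathrm{ued}=\mathrm{sd}=\lfloor p/2\rfloor$.
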